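# On the Capacity of Multiclass Linear Classifiers for Points in General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many random labels a linear classifier with $K$ classes can fit on points in general position in $\mathbb{R}^d$. For two classes, Cover's theorem gives the answer $2d$ for every such set of points. We show that this universality fails for many classes, even up to logarithmic factors. The best point sets support $\Theta(dK)$ labels, which is the order of the number of weights, whereas an explicit set supports only $O(d\sqrt K)$ when $K\le (d/\log d)^2$. Our main result is that the capacity nevertheless grows polynomially in $K$ on *every* set in general position. Up to logarithmic factors, $dK^{1/3}$ random labels can be fitted exactly with high probability, and $d\sqrt K$ can be fitted with a vanishing fraction of errors. No margin, conditioning or distributional assumption is made on the points. We do not determine the exact worst-case exponent, which lies between $1/3$ and $1/2$.

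## 1 Introduction

Most classifiers end in a linear layer, which computes one score per class and predicts the class with the largest score. A basic measure of the power of this layer is its capacity, i.e. the number of randomly labelled points that it can separate. On separable data, the cross-entropy loss can be driven to zero and the maximum likelihood estimate does not exist [1].

For two classes, Cover [8] showed that the probability of separability is the same for all sets in general position, with a threshold at $2d$ points. His theorem therefore applies to learnt features, whose distribution is unknown.

For more classes, the precise results that we know of assume Gaussian data. Following the binary phase transition of [7], the works [2, 14] analyze multinomial regression with a fixed number of classes, and [4] finds the sharp capacity of a linear associative memory with Gaussian embeddings. The Natarajan dimension is of order $dK$ [9], but it describes only the most favourable points. For arbitrary points, one can repeatedly halve the label set and apply Cover's theorem at each split. This yields about $2d$ labels, with no gain from the additional weights.

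Two questions therefore arise. Is the multiclass capacity the same for all sets in general position? If not, must it grow with $K$ at all? We answer both.

Firstly, in **Theorem 1**, we show that any $N$ points in general position can be labelled one at a time, with only about $(N/d)^2$ labels forbidden at each step, so that the result is separable. This fits almost all of $d\sqrt K$ random labels, up to logarithmic factors. Secondly, **Theorem 2** converts such a guarantee into exact separability, at the price of one dimension per expected failure. These combine in **Theorem 3** (our main result), the lower bound of order $dK^{1/3}$ up to logarithmic factors. Finally, **Theorem 4** gives an explicit set with capacity $O(d\sqrt K)$.

For $K\le d$, we are not aware of any earlier guarantee that holds for all sets in general position and exceeds a constant multiple of $d$.

## 2 Problem Description and Preliminaries

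Let $d,K\ge2$. The points $X=(x_1,\dots,x_N)$ in $\mathbb{R}^d$ are in *general position* if any $d$ or fewer of them are linearly independent. A labelling $y:I\to[K]$ of a subset $I\subseteq[N]$ is *separable* if there are $w_1,\dots,w_K\in\mathbb{R}^d$ with
$$w_{y_i}\cdot x_i>w_k\cdot x_i\qquad\text{for all } i\in I \text{ and } k\ne y_i .$$
Biases are covered by points whose first coordinate is $1$. Invertible linear maps and positive rescalings of individual points do not affect separability.

Let $P_K(X)$ be the probability that a uniformly random labelling of $[N]$ is separable. Cover's theorem [8] states that, in general position,
$$P_2(X)=\mathbb{P}\big(\mathrm{Bin}(N-1,1/2)\le d-1\big).\tag{1}$$

Let $N_-(d,K)$ be the largest $N$ such that $P_K(X)\ge1/2$ for *every* set of $N$ points in general position. Let $N_+(d,K)$ be the largest $N$ such that this holds for *some* such set. By (1), $N_-(d,2)=N_+(d,2)=2d$. The order of $N_+$ follows from classical facts.

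**Lemma 1.** *If $d\to\infty$ and $\log K=o(d)$, then $(1/2-o(1))\,dK\le N_+(d,K)\le(1+o(1))\,dK$.*

**Proof:** Fix $\epsilon>0$. If $N\ge(1+\epsilon)dK$, then with probability tending to one, classes $1$ and $2$ together contain at least $(2+\epsilon)d$ points. By (1), they are separable from each other with vanishing probability.

For the lower bound, we use the moment curve $x_i=(1,i,\dots,i^{d-1})$, as in [12]. If $N\le(1-\epsilon)dK/2$, a Chernoff bound shows that all classes have at most $(d-1)/2$ points with probability tending to one. The coefficient vectors of the polynomials $-\prod_{i:y_i=k}(t-i)^2$ then separate the labelling. ∎

The rest of the paper concerns $N_-$. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\Lambda=\log(NK)$. The letters $c,C,C_1$ denote positive absolute constants, and $c,C$ may change from line to line.

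## 3 Main Results

All the theorems in this section are proved in Section 5.

Suppose that the points are visited in the order $1,\dots,N$, and each is either labelled or skipped. A *rule* for $X$ forbids some labels at each point, as a function of the earlier decisions. We call it an *$m$-rule* if it never forbids more than $m$ labels, and every labelling produced without using a forbidden label is separable.

**Theorem 1.** *Every set of $N\ge d$ points in general position in $\mathbb{R}^d$ has an $m$-rule with $m\le C\Lambda^{14}(N/d)^2$.*

A uniformly random label is forbidden with probability at most $m/K$. Skipping the points at which this happens gives the following.

**Corollary 1.** *For $N\ge d$ points in general position with uniformly random labels, the expected training error of the best linear classifier is at most $C\Lambda^{14}N^2/(d^2K)$.*

To remove the remaining errors, we use the projection step from Cover's proof. For $T\subseteq[N]$ with $|T|<d$, let $X/T$ consist of the points $x_i$, $i\notin T$, projected onto the orthogonal complement of $\mathrm{span}\{x_i:i\in T\}$. This set is in general position in dimension $d-|T|$. If its labels can be fitted, then the labels on $T$ can be fitted as well.

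The difficulty is that projecting out the misfitted points changes the geometry, and may create new errors. The next theorem shows that this does not matter.

We call a random labelling *$p$-spread* if $\mathbb{P}(y_i=k\mid y_1,\dots,y_{i-1})\le p$ for all $i$ and $k$. Uniform labels are $1/K$-spread.

**Theorem 2.** *Let $X$ be in general position, and let $0\le t<d\le N$. Suppose that $X/T$ has an $m$-rule for every $T$ of size $t$. If $mp\le1$, then a $p$-spread labelling of $X$ is separable with probability at least*
$$\mathbb{P}\big(\mathrm{Bin}(N,mp)\le t\big).$$

The rules for different sets $T$ need not be related in any way. For $K=2$ and $t=d-1$, the set $X/T$ lies on a line, and labelling by sign is a $1$-rule. **Theorem 2** then gives the right side of (1), with $N$ in place of $N-1$, so it is essentially sharp.

Our main theorem combines these two results.

**Theorem 3.** *Let $d\ge4$, and let $X$ be any set of $N$ points in general position in $\mathbb{R}^d$. If*
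$$N\le \frac{c\,d\,p^{-1/3}}{\log^5(dK)},$$
*then a $p$-spread labelling of $X$ is separable with probability at least $1-e^{-d/12}$. In particular, $P_K(X)\ge1-e^{-d/12}$ whenever $N\le c\,dK^{1/3}/\log^5(dK)$.*

The label distribution may depend on the points. For example, the theorem applies to any multinomial logistic model with a fixed design in general position and class probabilities at most $p$. In the stated range, its maximum likelihood estimate fails to exist with high probability.

Next, we show that no such theorem can reach the number of weights.

**Theorem 4.** *Let $M=4d$, and for $i\in[N]$ let*
$$x_i=\big(1,\ (-1)^iM^{i},\ (-1)^iM^{2i},\ \dots,\ (-1)^iM^{(d-1)i}\big).$$
*These points are in general position. If $N\ge26\,d\sqrt K+K\log(Kd)$, then $P_K(X)\le2/d$.*

For $d\ge5$ and $K\le(d/\log d)^2$, we have $K\log(Kd)\le3d\sqrt K$. Hence **Theorems 3** and **4** give the following.

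**Corollary 2.** *If $d\ge5$ and $2\le K\le(d/\log d)^2$, then*
$$\frac{c\,dK^{1/3}}{\log^5d}\le N_-(d,K)\le30\,d\sqrt K .$$

In this range, **Lemma 1** shows that the best and worst capacities differ by a factor of order at least $\sqrt K$ as $d\to\infty$. In particular, the threshold depends on the points for every sufficiently large fixed $K$.

**Limitations of the bounds:** The exponents in **Corollary 2** do not match. **Corollary 1** reaches the exponent $1/2$, but it allows a small fraction of errors. We have not optimized the logarithmic factors, and the lower bound exceeds $2d$ only when $K$ exceeds a power of $\log d$.

## 4 Conclusions

We have shown that general position does not determine the capacity of a multiclass linear classifier, and does not make it proportional to the number of weights. It does force polynomial growth in the number of classes. We conjecture that the worst-case exponent is $1/2$. By **Theorem 2**, it would suffice to replace $(N/d)^2$ by $N/d$ in **Theorem 1**. Removing the factors of $\log d$ is another open question.

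## 5 Supplementary Material

### 5.1 Proof of Theorem 1

**Theorem 1 (restated).** *Every set of $N\ge d$ points in general position has an $m$-rule with $m\le C\Lambda^{14}(N/d)^2$.*

**Proof:** We will fix a target score $F_j>0$ for each point, independently of the labels. The rule will ensure that each class has a weight vector that attains the targets on its own points and stays strictly below them elsewhere.

Put $\alpha=\lceil N/d\rceil$ and $r=\lfloor10\log N\rfloor+2\le12\Lambda$. We need two lemmas, whose proofs follow this one.

The first extends the normalization of Forster [11] and Barthe [5]. It balances the points, and also the directions that distinguish a point from its close neighbours.

**Lemma 2.** *Let $0<\theta<1$ and $s=\lceil3\alpha/\theta^2\rceil$. There exist an invertible matrix $A$, numbers $\psi_i\in[0,3\sqrt\Lambda]$, sets $S_i\subseteq J_i\subseteq[N]$ with $i\in S_i$, $|S_i|\le r-1$ and $|J_i|\le s$, and vectors $b_i$ with $\|b_i\|\le2\sqrt\Lambda$, with the following properties.*

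*Write $z_i=Ax_i/\|Ax_i\|$, and let $\Pi_i$ be the orthogonal projection onto $L_i=\mathrm{span}\{z_j:j\in S_i\}$. Let $u_{ij}$ be the unit vector along $z_j-\Pi_iz_j$, or zero if $z_j\in L_i$. Then $b_i\in L_i$, and*
$$|z_i\cdot z_j|\le\theta\qquad (j\notin J_i),\tag{2}$$
$$\psi_j-\psi_i-b_i\cdot(z_j-z_i)\ge\tfrac13\,\mathrm{dist}(z_j,L_i)\qquad(j\in J_i),\tag{3}$$
$$\sum_{i=1}^N\Big(\Pi_i+\frac1s\sum_{j\in J_i}u_{ij}u_{ij}^{\top}\Big)\preceq12\,rs\,I .\tag{4}$$

The second lemma prescribes a weight vector on a random family of subspaces, with little effect in other directions.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\Pi_1,\dots,\Pi_N$ be orthogonal projections onto subspaces $L_i$ of dimension at most $r$, with $\sum_i\Pi_i\preceq BI$ for some $B\ge1$. Let $\mathcal U$ be a set of at most $2N^2$ unit vectors, and let $0<\kappa<1$. Write $u\sim i$ if $\|\Pi_iu\|>\kappa$, and put $\varepsilon=C_1\kappa\Lambda^2$. Call $R\subseteq[N]$ **good** if both of the following hold.*

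*(a) For each $u\in\mathcal U$, at most $C_1\Lambda$ indices $i\in R$ satisfy $u\sim i$.*

*(b) For all $v_i\in L_i$ $(i\in R)$ with $\|v_i\|\le1$, there is $w\in\mathbb{R}^d$ such that*
$$\Big|u\cdot w-\sum_{i\in R:\,u\sim i}u\cdot v_i\Big|\le\varepsilon\qquad\text{for all }u\in\mathcal U .$$

*A random set that contains each index independently with probability $\rho=\kappa^2/B$ fails to be good with probability less than $1/K$.*

Subsets of good sets are good, since we may take $v_i=0$ at the omitted indices.

We apply **Lemma 2** with $\theta=1/(8C_1\Lambda)$, and set
$$B=12rs,\qquad \eta=\frac{\theta}{10\sqrt\Lambda},\qquad\kappa=\frac{\eta}{12C_1\sqrt r\,\Lambda^2}.$$
Then $s\le C\alpha\Lambda^2$, $\kappa\ge c\Lambda^{-4}$ and $\sqrt r\,\varepsilon=\eta/12$.

Let $U_i$ consist of an orthonormal basis of $L_i$ and the nonzero vectors $u_{ij}$, $j\in J_i$. Thus $|U_i|\le|J_i|\le\min(s,N)$. We apply **Lemma 3** with $\mathcal U=\{z_1,\dots,z_N\}\cup\bigcup_iU_i$.

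**Step 1: conflicts.** Two distinct indices $i,i'$ *conflict* if $u\sim i'$ for some $u\in U_i$, or $u\sim i$ for some $u\in U_{i'}$.

Fix $i$. By (4), each $u\in U_i$ satisfies $u\sim i'$ for at most $B/\kappa^2$ indices $i'$. Inequality (4) also gives $\sum_{i'}\sum_{u\in U_{i'}}uu^\top\preceq sBI$, and therefore
$$\sum_{i'}\sum_{u\in U_{i'}}\|\Pi_iu\|^2\le rsB .$$
So $i$ conflicts with at most
$$\Delta=2rsB/\kappa^2\le C\alpha^2\Lambda^{14}$$
indices.

**Step 2: target scores.** Define
$$F_i=1+\eta\psi_i,\qquad a_i=1+\eta(\psi_i-b_i\cdot z_i),\qquad\phi_i=a_iz_i+\eta b_i\in L_i .$$
We have $|a_i-1|\le\theta/2$ and $\|\eta b_i\|\le\theta/5$, so $\|\phi_i\|\le2$. By (2),
$$|\phi_i\cdot z_j|\le2\theta\qquad(j\notin J_i).\tag{5}$$
Expanding the definitions gives
$$F_j-\phi_i\cdot z_j=a_i(1-z_i\cdot z_j)+\eta\big(\psi_j-\psi_i-b_i\cdot(z_j-z_i)\big).$$
In particular, $\phi_i\cdot z_i=F_i$. General position gives $z_i\cdot z_j<1$ for $j\ne i$, so (3) yields
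$$F_j-\phi_i\cdot z_j>\tfrac{\eta}{3}\,\mathrm{dist}(z_j,L_i)\qquad(j\in J_i\setminus\{i\}).\tag{6}$$

**Step 3: a weight vector for one class.** Let $R$ be good and contain no conflicting pair. We claim that some $w$ satisfies
$$w\cdot z_j=F_j\quad(j\in R),\qquad w\cdot z_j<F_j\quad(j\notin R).\tag{7}$$

Start with $v_i^{0}=\phi_i$ for $i\in R$. Given vectors $v_i^{n}\in L_i$ of norm at most $\tau_n=2(\eta/12)^n$, apply (b) after scaling. This gives a vector $w^n$ with errors at most $\varepsilon\tau_n$. Put $v_i^{n+1}=v_i^n-\Pi_iw^n$.

If $u$ belongs to the chosen basis of $L_i$, then $i$ is the only index in $R$ with $u\sim i$. Hence $\|v_i^{n+1}\|\le\sqrt r\,\varepsilon\tau_n=\tau_{n+1}$. Since $\mathcal U$ spans $\mathbb{R}^d$, the series $w=\sum_nw^n$ converges. For $i\in R$ and $u\in\mathcal U$, it satisfies
$$\Pi_iw=\phi_i,\qquad\Big|u\cdot w-\sum_{i'\in R:\,u\sim i'}u\cdot\bar v_{i'}\Big|\le4\varepsilon\le\frac\eta3,\tag{8}$$
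where $\bar v_i=\sum_nv_i^n$ and $\|\bar v_i-\phi_i\|\le\theta$. We now check (7) in three cases.

* If $j\in R$, then $w\cdot z_j=\phi_j\cdot z_j=F_j$.
* Suppose that $j\notin R$ and $j\in J_i$ for some $i\in R$. The vector $u_{ij}$ is orthogonal to $L_i$, and $R$ has no conflicts. So the sum in (8) is empty for $u=u_{ij}$, and $|u_{ij}\cdot w|\le\eta/3$. By (6),
$$w\cdot z_j=\phi_i\cdot z_j+\mathrm{dist}(z_j,L_i)\,u_{ij}\cdot w<F_j .$$
* If $j$ lies in no $J_i$ with $i\in R$, then (a), (5) and (8) give $w\cdot z_j\le3\theta C_1\Lambda+\eta/3<1\le F_j$.

Consequently, a labelling is separable if each of its classes is good and free of conflicts.

**Step 4: the rule.** We keep the classes good by the method of conditional expectations [10]. Let $R$ be the random set of **Lemma 3**, and let $R_1,\dots,R_K$ be the classes formed before point $i$. Define
$$\Phi_i=\sum_{k=1}^K\mathbb{P}\big(R_k\cup(R\cap\{i,\dots,N\})\text{ is not good}\big).$$
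**Lemma 3** gives $\Phi_1<1$.

Let $q_k$ and $q_k'$ be the $k$-th probability conditioned on $i\notin R$ and on $i\in R$, respectively. Since subsets of good sets are good, $q_k'\ge q_k$. Moreover,
$$\Phi_i=\sum_kq_k+\rho\sum_k(q_k'-q_k).$$

The rule forbids the label $y$ if $R_y$ contains an index that conflicts with $i$, or if $q_y'-q_y>\rho\sum_k(q_k'-q_k)$. It forbids at most $\Delta+1/\rho\le2\Delta$ labels.

Skipping the point gives $\Phi_{i+1}=\sum_kq_k$. Assigning an allowed label $y$ gives $\Phi_{i+1}=\sum_kq_k+q_y'-q_y$. In both cases $\Phi_{i+1}\le\Phi_i$. At the end, $\Phi_{N+1}<1$ equals the number of classes that are not good. So all classes are good and free of conflicts, and Step 3 completes the proof. ∎

The proof of **Lemma 2** uses one more lemma. Below, $g$ is a standard Gaussian vector in $\mathbb{R}^d$.

**Lemma 4.** *Let $J$ be finite, and suppose that $V=\{v:v\cdot n_j\le h_j\text{ for all }j\in J\}$ has $\mathbb{P}(g\in V)\ge1/N$. Then there are $S\subseteq J$ and $b\in E=\mathrm{span}\{n_j:j\in S\}$ such that $|S|\le10\log N$, $\|b\|^2\le4\log N$, and*
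$$h_j-b\cdot n_j\ge\tfrac13\,\mathrm{dist}(n_j,E)\qquad\text{for all }j\in J.$$

**Proof:** For $S\subseteq J$ and $b\in E$, let $Z(S,b)=\mathbb{P}(b+\Pi_{E^\perp}g\in V)$. Consider the pairs with
$$Z(S,b)\exp\big(-\|b\|^2/4-|S|/10\big)\ge1/N .$$
The pair $(\emptyset,0)$ is one of them. Choose one with $|S|$ maximal. The bounds on $|S|$ and $\|b\|$ follow from $Z\le1$.

If $n_j\in E$, then $Z(S,b)>0$ gives $h_j\ge b\cdot n_j$.

Otherwise, let $u$ be the unit vector along $\Pi_{E^\perp}n_j$, and put $t=(h_j-b\cdot n_j)/\mathrm{dist}(n_j,E)$. Maximality gives $Z(S\cup\{j\},b+\tau u)\le Z(S,b)\,e^{\tau^2/4+1/10}$ for all $\tau$, and the left side vanishes for $\tau>t$. Its average over a standard Gaussian $\tau$ is $Z(S,b)$. Therefore
$$1\le\frac{e^{1/10}}{\sqrt{2\pi}}\int_{-\infty}^te^{-\tau^2/4}\,d\tau .$$
For $t\le1/3$, the right side is at most $e^{1/10}\big(1/\sqrt2+1/(3\sqrt{2\pi})\big)<1$. Hence $t>1/3$. ∎

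**Proof of Lemma 2:** For a symmetric matrix $H$, let $z_i=e^{H/2}x_i/\|e^{H/2}x_i\|$. These unit vectors are distinct. We first arrange (2) and (3) for every $H$, and then choose $H$ by a fixed-point argument.

**Step 1: the numbers $\psi_i$.** As in semi-discrete optimal transport [3], we choose $\psi$ with $\min_i\psi_i=0$ so that each cell
$$V_i=\{v:v\cdot(z_j-z_i)\le\psi_j-\psi_i\text{ for all }j\}$$
has Gaussian measure $1/N$.

For existence, consider the function $\mathbb{E}\max_i(g\cdot z_i-\psi_i)+\frac1N\sum_i\psi_i$. It is invariant under adding a constant to $\psi$, and it is at least $\frac1N\sum_i\psi_i$ when $\min_i\psi_i=0$. So it has a minimizer, at which its partial derivatives $1/N-\mathbb{P}(g\in V_i)$ vanish.

For uniqueness, let $\psi'\neq\psi$ be another solution, and let $I\subsetneq[N]$ be the set on which $\psi'-\psi$ is largest. Put
$$D(v)=\max_{i\in I}(v\cdot z_i-\psi_i)-\max_{i\notin I}(v\cdot z_i-\psi_i).$$
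For $\psi$, the union of the cells indexed by $I$ is $\{D\ge0\}$. For $\psi'$, it is contained in $\{D\ge\delta\}$ for some $\delta>0$. Both unions have measure $|I|/N\in(0,1)$. So the open set $\{0<D<\delta\}$ is nonempty and has measure zero, which is impossible.

If $\psi_i=0$, then $1/N\le\mathbb{P}(g\cdot(z_j-z_i)\ge\psi_j)\le e^{-\psi_j^2/8}$ for all $j$. Thus $\psi_j\le3\sqrt\Lambda$. The cell measures are continuous in $(H,\psi)$, so boundedness and uniqueness imply that $\psi$ is continuous in $H$.

**Step 2: local choices.** Call a pair $(S,J)$ *admissible for $i$* if the following hold, with $L=\mathrm{span}\{z_j:j\in S\}$.

* We have $i\in S\subseteq J$ and $|S|\le r-1$.
* We have $\{j:|z_i\cdot z_j|>\theta\}\subseteq J\subseteq\{j:|z_i\cdot z_j|\ge\theta\}$.
* Some $b\in L$ with $\|b\|\le2\sqrt\Lambda$ satisfies (3), with $b,L,J$ in place of $b_i,L_i,J_i$.

An admissible pair always exists. Take the largest possible $J$, apply **Lemma 4** to the constraints of $V_i$ indexed by $J\setminus\{i\}$, and add $i$ to the resulting set $S$.

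Write $\Pi_S$ for the projection onto $\mathrm{span}\{z_j:j\in S\}$, and put
$$G(S,J)=\Pi_S+\frac1s\sum_{j\in J}\big(\Pi_{S\cup\{j\}}-\Pi_S\big)\succeq0 .$$
This is the summand in (4). Let $\mathcal G_i(H)$ be the convex hull of these matrices over the pairs admissible for $i$.

The dimensions of the spans do not depend on $H$. So each $G(S,J)$ is continuous in $H$, and each pair is admissible on a closed set of matrices $H$. There are finitely many pairs, so $\mathcal G_i$ has a closed graph.

Let $\chi:\mathbb{R}\to[0,1]$ be continuous, equal to $1$ on $(-\infty,2\alpha]$ and to $0$ on $[3\alpha,\infty)$. With $\Sigma=\sum_iz_iz_i^\top$, define
$$\mathcal V(H)=\frac{3rs}{\alpha}\Sigma+\chi(\|\Sigma\|)\sum_i\mathcal G_i(H)-6rs\,I+(6rs+1)\,e^H(I+e^H)^{-1}.\tag{9}$$
This set-valued map is bounded, has a closed graph, and has nonempty convex values.

**Step 3: behaviour for large $H$.** Let $h_+$ and $h_-$ be the sums of the positive and negative parts of the eigenvalues of $H$. We show that
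$$\mathrm{tr}(YH)\ge h_++h_--C_X\qquad\text{for all }Y\in\mathcal V(H),\tag{10}$$
where $C_X$ does not depend on $H$.

Let the columns of $P$ be an orthonormal basis of a subspace $E$. By the Cauchy–Binet formula, $t\mapsto\log\det(P^\top e^{tH}P)$ is convex. It vanishes at $0$, and its derivative at $1$ is $\mathrm{tr}(\Pi_{e^{H/2}E}H)$. Hence
$$\mathrm{tr}(\Pi_{e^{H/2}E}H)\ge\log\det(P^\top e^HP).$$

Call a family of index sets *independent* if the corresponding spans of the $x_j$ form a direct sum. For such a family, let $Q$ be the concatenation of orthonormal bases of these spans. Fischer's determinant inequality and Cauchy–Binet give
$$\sum_{S\text{ in the family}}\mathrm{tr}(\Pi_SH)\ge\log\det(Q^\top e^HQ)\ge\log\det(Q^\top Q)-h_- .\tag{11}$$
There are finitely many families, so $\log\det(Q^\top Q)$ is bounded below.

By general position, the $N$ singletons split into $\alpha$ independent families. The first term of (9) therefore contributes at least $-3rs\,h_-$ to $\mathrm{tr}(YH)$, up to an additive constant.

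The second term vanishes unless $\|\Sigma\|<3\alpha$. In that case, each set $\{j:|z_i\cdot z_j|\ge\theta\}$ has at most $s$ elements. By linearity, it suffices to consider one admissible pair $(S_i,J_i)$ for each $i$.

The matrix $sG(S_i,J_i)$ is a sum of exactly $s$ projections, namely $\Pi_{S_i\cup\{j\}}$ for $j\in J_i$ and $s-|J_i|$ copies of $\Pi_{S_i}$. Altogether we obtain a list of $Ns$ sets of size at most $r$. An index lies in at most $s$ of the sets $J_i$, and hence in at most $s^2$ listed sets. So each listed set meets fewer than $rs^2$ others.

Greedy colouring divides the list into at most $rs^2$ groups of pairwise disjoint sets. Cut each group into families of $\max(1,\lfloor d/r\rfloor)\ge d/(2r)$ sets, with at most one smaller family per group. These families are independent by general position. Their number is at most $rs^2+2rNs/d\le2rs^2$. By (11), the second term contributes at least $-2rs\,h_-$, up to an additive constant.

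Finally, $he^h/(1+e^h)\ge\max(h,0)-1$ for real $h$. So the last two terms contribute at least $h_++6rs\,h_-$, up to an additive constant. Adding the three contributions proves (10).

**Step 4: a fixed point.** By (10), there is a closed Frobenius ball $\mathcal B$, centred at $0$, on whose boundary $\mathrm{tr}(YH)>0$ for all $Y\in\mathcal V(H)$. Apply Kakutani's fixed-point theorem to
$$(H,Y)\mapsto\{\mathrm{proj}_{\mathcal B}(H-Y)\}\times\mathcal V(H),$$
with $H\in\mathcal B$ and $Y$ in a closed ball containing all values of $\mathcal V$.

At a fixed point, $\mathrm{tr}(Y(H'-H))\ge0$ for all $H'\in\mathcal B$. Taking $H'=0$ shows that $H$ is an interior point, and therefore $Y=0$.

So $0\in\mathcal V(H)$, and (9) gives $\Sigma\preceq2\alpha I$. Thus $\chi(\|\Sigma\|)=1$, and all admissible sets $J$ have at most $s$ elements. Using (9) again, there are $\bar G_i\in\mathcal G_i(H)$ with $\sum_i\bar G_i\preceq6rs\,I$.

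Choose admissible pairs independently at random so that $G_i=G(S_i,J_i)$ has mean $\bar G_i$. For independent $d\times d$ matrices with $0\preceq G_i\preceq I$, the matrix Chernoff inequality [17, Theorem 5.1.1] states that
$$\mathbb{E}\Big\|\sum_iG_i\Big\|\le(e-1)\Big\|\sum_i\mathbb{E}G_i\Big\|+\log d .$$
The right side is at most $12rs$. Hence some choice satisfies (4), with $A=e^{H/2}$. ∎

**Proof of Lemma 3:** Let $\delta_i$ be the indicator of $i\in R$. For each $u$, at most $B/\kappa^2=1/\rho$ indices satisfy $u\sim i$. The number of these that lie in $R$ has mean at most $1$, so it exceeds $t$ with probability at most $e^{2-t}$. For large $C_1$, a union bound shows that (a) fails with probability less than $1/(2K)$.

For (b), let $\Xi=\{\xi\in\mathbb{R}^{\mathcal U}:\sum_u\xi_uu=0,\ \sum_u|\xi_u|\le1\}$. For $\xi\in\Xi$, put
$$f_i(\xi)=\sum_{u\sim i}\xi_u\Pi_iu=-\sum_{u\not\sim i}\xi_u\Pi_iu,\qquad Z=\sup_{\xi\in\Xi}\sum_i\delta_i\|f_i(\xi)\| .$$
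By linear programming duality, the smallest achievable error in (b) equals $\sup_{\xi\in\Xi}\sum_{i\in R}v_i\cdot f_i(\xi)$, which is at most $Z$. The first expression for $f_i$ gives $\sum_i\|f_i(\xi)\|\le B/\kappa$. The second gives $\|f_i(\xi)\|\le\kappa$.

We bound $\mathbb{E}Z$ by the method used to sample subspaces of $L_1$ in [16]. Let $e_{i1},\dots,e_{ir}$ be an orthonormal basis of $L_i$, padded with zeros. Let $\sigma_i$ be independent random signs. The contraction principle [13, Section 4.2] states that $\mathbb{E}\sup_{t}\sum_i\sigma_i|t_i|\le\mathbb{E}\sup_{t}\sum_i\sigma_it_i$ when $t$ ranges over a bounded set.

For each $q\le r$, symmetrization, contraction and the second expression for $f_i$ give
$$\mathbb{E}\sup_{\xi\in\Xi}\sum_i\delta_i|e_{iq}\cdot f_i(\xi)|\le\frac{\rho B}{\kappa}+2\,\mathbb{E}\max_{u\in\mathcal U}\Big|\sum_{i:\,u\not\sim i}\sigma_i\delta_i\,u\cdot e_{iq}\Big| .$$
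The first term equals $\kappa$. For fixed $u$, the summands in the second term are independent, centred and bounded by $\kappa$. Their total variance is at most $\rho B=\kappa^2$. By Bernstein's inequality and a union bound, the expected maximum is at most $C\kappa\Lambda$. Summing over $q$ gives $\mathbb{E}Z\le C\kappa\Lambda^2$.

Setting one $\delta_i$ to zero decreases $Z/\kappa$ by an amount in $[0,1]$, and these amounts sum to at most $Z/\kappa$. For such a self-bounding function, [6] gives
$$\mathbb{E}e^{Z/\kappa}\le\exp\big((e-1)\,\mathbb{E}Z/\kappa\big).$$
By Markov's inequality, $\mathbb{P}(Z>C_1\kappa\Lambda^2)<1/(2K)$ for large $C_1$. ∎

### 5.2 Proof of Theorem 2

**Theorem 2 (restated).** *If $X/T$ has an $m$-rule whenever $|T|=t$, and $mp\le 1$, then a $p$-spread labelling is separable with probability at least $\mathbb{P}(\mathrm{Bin}(N,mp)\le t)$.*

**Proof:** Suppose that the labels outside $T$ are separable on $X/T$. We may take the separating weights $w_k$ orthogonal to all $x_i$ with $i\in T$. These points are linearly independent, so there are $v_k$ with $v_k\cdot x_i=\mathbf 1[y_i=k]$ for $i\in T$. For small $\epsilon>0$, the weights $w_k+\epsilon v_k$ separate the whole labelling.

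It therefore suffices to find one $T$ whose rule is obeyed. We use a replacement argument of the kind introduced by McDiarmid [15] for percolation.

Let $U$ contain each index independently with probability $mp$, independently of $y$. Say that $T$ is *obeyed up to $j$* if no label $y_i$ with $i\le j$ and $i\notin T$ is forbidden by the rule for $X/T$. Let $E_j$ be the event that some $T$ of size $t$ contains $U\cap\{j+1,\dots,N\}$ and is obeyed up to $j$.

Then $E_0=\{|U|\le t\}$, and $E_N$ implies separability. We claim that $\mathbb{P}(E_j)\ge\mathbb{P}(E_{j-1})$.

Condition on $y_1,\dots,y_{j-1}$ and on $U\cap\{j+1,\dots,N\}$. These determine the family $\mathcal T$ of sets of size $t$ that contain $U\cap\{j+1,\dots,N\}$ and are obeyed up to $j-1$. There are three cases.

* If $\mathcal T$ is empty, then $E_{j-1}$ fails.
* If some member of $\mathcal T$ contains $j$, then $E_j$ holds.
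* Otherwise, $E_{j-1}$ holds exactly when $j\notin U$, which has probability $1-mp$. Fix any $T\in\mathcal T$. Its rule forbids at most $m$ labels at $j$, so $E_j$ has conditional probability at least $1-mp$.

This proves the claim. Hence $\mathbb{P}(E_N)\ge\mathbb{P}(|U|\le t)$. ∎

### 5.3 Proof of Theorem 3

**Theorem 3 (restated).** *If $d\ge4$ and $N\le c\,d\,p^{-1/3}/\log^5(dK)$, then a $p$-spread labelling of $N$ points in general position is separable with probability at least $1-e^{-d/12}$.*

**Proof:** If $N\le d$, every labelling is separable. Otherwise, take $t=\lfloor d/2\rfloor$. Each set $X/T$ with $|T|=t$ has $N-t$ points in general position in dimension $d-t\ge d/2\ge2$.

Since $p\ge1/K$, we have $N\le dK$, and so $\Lambda\le2\log(dK)$. By **Theorem 1**, each $X/T$ has an $m$-rule with $m\le C(N/d)^2\log^{14}(dK)$. For sufficiently small $c$,
$$Nmp\le\frac{CN^3p\log^{14}(dK)}{d^2}\le\frac d4 .$$
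In particular, $mp\le1$. The Chernoff bound gives $\mathbb{P}(\mathrm{Bin}(N,mp)>d/2)\le e^{-d/12}$, and **Theorem 2** completes the proof. ∎

### 5.4 Proof of Theorem 4

**Theorem 4 (restated).** *For $M=4d$, the points $x_i=(1,(-1)^iM^i,\dots,(-1)^iM^{(d-1)i})$ are in general position, and $P_K(X)\le2/d$ when $N\ge26\,d\sqrt K+K\log(Kd)$.*

**Proof:** The determinant of any $d$ of the points is an integer polynomial in $M$. By the strict rearrangement inequality, its term of lowest degree comes from a single permutation, and so has coefficient $\pm1$. Such a polynomial has no integer root $M\ge2$. This proves general position.

Suppose that $w_1,\dots,w_K$ separate a labelling. Number the coordinates $q=0,\dots,d-1$, and let $D_q=\max_kw_{kq}-\min_kw_{kq}$. These numbers are not all zero. Let $q(i)$ be the smallest maximizer of $D_qM^{qi}$. The function $q(i)$ is nondecreasing, so its level sets divide $[N]$ into at most $d$ intervals.

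Let $i$ be an interior point of the interval with value $q$, so that $q(i-1)=q(i+1)=q$. Comparing at $i+1$ when $q'>q$, and at $i-1$ when $q'<q$, gives
$$D_{q'}M^{q'i}\le D_qM^{qi}/M\qquad(q'\ne q).$$
So the other coordinates change the difference of two scores at $x_i$ by at most $D_qM^{qi}/4$. This has two consequences.

* If $q=0$, a class that minimizes $w_{k0}$ does not occur in the interior of the interval.
* If $q\ge1$, then $w_{y_iq}$ is within $D_q/4$ of $\max_kw_{kq}$ for even $i$, and within $D_q/4$ of $\min_kw_{kq}$ for odd $i$. So no label occurs at both an even and an odd interior point.

Let $n_0=\lceil K\log(Kd)\rceil+2$. With probability at least $1-1/d$, all $K$ labels occur among the points $2,\dots,n_0-1$. On this event, the interval with $q=0$, if there is one, ends before $n_0$.

Put $h=\lceil2\sqrt K\rceil\le3\sqrt K$. The assumption on $N$ lets us choose $4d$ disjoint blocks of $2h$ consecutive points after $n_0$. Call a block *bad* if some label occurs in it at both parities.

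A block contains $h^2$ pairs consisting of an even and an odd point. The events that such a pair has equal labels are pairwise independent, and each has probability $1/K$. By Chebyshev's inequality, a block is bad with probability at least $1-K/h^2\ge3/4$. The blocks are independent, so by Hoeffding's inequality, more than $2d$ of them are bad with probability at least $1-e^{-d/2}$.

Suppose that both events hold and the labelling is separable. Then every bad block contains an endpoint of one of the intervals. There are at most $2d$ endpoints, which is a contradiction. Therefore
$$P_K(X)\le1/d+e^{-d/2}\le2/d .\qquad∎$$
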